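# A threshold for the weight of the second-order corrector in a wide neighborhood infeasible interior-point method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The infeasible interior-point method of Kheirfam and Nasrollahi for linear optimization gives its second-order corrector four times the weight that cancels the quadratic error. We ask what the surplus does. We keep their three directions, give the corrector a weight $\gamma\ge0$, and use an explicit, sufficiently short step size. The problem is assumed solvable. The starting point is centered, but may underestimate an optimal solution by an unknown factor $R\geq1$. For every $\gamma>1$, the surplus enlarges the duality gap when necessary, and the method stops after $\mathcal O(n\log R+\sqrt n\log\varepsilon^{-1})$ iterations, without an embedding or a restart. The term $n\log R$ is sharp. The bound holds if and only if $\gamma>1$. For $\gamma=1$ the method can need $\Omega((n/\log n)^{3/2}\log R)$ iterations, and for every $\gamma<1$ it can need $2^{n/2-4}$ iterations with $\log R=\mathcal O(n^2)$.

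**Keywords:** Linear optimization, infeasible interior-point methods, second-order corrector, wide neighborhoods, polynomial complexity

**AMS Subject classification:** 90C51, 90C05

## 1. Introduction

Infeasible interior-point methods (IIPMs) for linear optimization (LO) start from positive vectors and reduce the residuals together with the duality gap. Kojima, Megiddo and Mizuno [9] proved global convergence of such a method, and Zhang [21] proved polynomiality. Mizuno [14] and Potra [16] reached the bound $\mathcal O(n\log\varepsilon^{-1})$, and Roos [17] obtained the same order in $n$ with full Newton steps. Gu and Roos [5] refuted a conjecture that would have replaced $n$ by $\sqrt n$ through a uniform estimate of the step size. The recent bound of Lee and Yun [10] is still linear in $n$.

These bounds assume that the starting point dominates an optimal solution, whose size is not known in advance. The usual remedies are to restart from larger points or to introduce an artificial variable, as in the homogeneous self-dual embedding of Ye, Todd and Mizuno [20] and the method of Karimi and Tunçel [6].

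Second-order correctors became standard after the work of Mehrotra [13]. If the predictor has step size $\alpha$, then multiplying the corrector by $\alpha^2$ cancels the quadratic error. Zhang and Zhang [22] proved polynomiality for this choice. Cartis [3] showed that a corrector without such damping can cause failure, and Colombo and Gondzio [4] selected its weight by a line search. Yamashita and Yang [19] considered a curvature-amplified arc search inside a self-dual embedding.

Ai and Zhang [1] split the Newton direction according to the signs of its right-hand side and introduced a wide neighborhood suited to this splitting. Liu, Yang and Liu [11] carried the idea over to IIPMs, and Kheirfam and Haghighi [7] combined it with a kernel function. Kheirfam and Nasrollahi [8] then proposed an IIPM with kernel-based directions and a corrector. They stated the bound $\mathcal O(n^{5/4}\log\varepsilon^{-1})$ for a dominating starting point.

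The update in [8] is unusual. The negative direction has step size $\alpha=\alpha_1/2$, but the corrector is multiplied by $\alpha_1^2=4\alpha^2$. The new complementarity products therefore contain the term $-3\alpha^2\Delta x_-\Delta s_-$, which is missing from the expansion (9) of [8]. At a feasible point the entries of this term sum to zero. At an infeasible point their sum is positive whenever the residuals force a very short step. This suggests a question: *can the surplus of the corrector replace the assumption that the starting point is large?*

We show that it can. We multiply the corrector by $\gamma\alpha^2$, so that [8] corresponds to $\gamma=4$. We replace the step size search of [8], which forces the gap to decrease, by one explicit formula with a small constant. For this algorithm, on solvable problems and from a centered starting point that is too small by a factor of at most $R$, we prove the following.

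- If $\gamma>1$, then $\mathcal O(n\log R+\sqrt n\log\varepsilon^{-1})$ iterations suffice, and the first term is sharp.
- If $\gamma=1$, then $\Omega((n/\log n)^{3/2}\log R)$ iterations can be necessary.
- If $0\le\gamma<1$, then $2^{n/2-4}$ iterations can be necessary on problems of input length $\mathcal O(n^3)$.

To our knowledge, this threshold has not been observed before. The case $R=1$ of the upper bound improves the bounds of [8, 14, 16, 17]. For large $R$ the embedding [20] remains faster in the worst case. The point here is that a fixed update for the original problem corrects the scale of its starting point by itself.

We use the standard orthogonality relations of IIPMs [18, Chapter 6], but none of the estimates of [8]. The surplus raises the products of the coordinates that obstruct the step, and in this it resembles the reweighting of congested arcs by Mądry [12]. Our examples iterate the tent map, in the tradition of exponentially long parametric paths [15] and central paths [2].

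Section 2 fixes the setting, and Section 3 presents the algorithm. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 concludes the paper.

**Notations.** Products, quotients, absolute values and inequalities of vectors are componentwise. We write $e$ for the all-one vector and $e_1$ for the first unit vector. We put $u^+=\max\{u,0\}$ and $u^-=\min\{u,0\}$. For $w>0$, we write $\|u\|_w^2=\sum_i w_iu_i^2$.

## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

We assume that this pair has an optimal solution. Strictly feasible points need not exist. For $z=(x,y,s)$ with $x,s>0$, let

$$w=xs,\qquad \mu=\frac{e^Tw}{n},\qquad r_p=b-Ax,\qquad r_d=c-A^Ty-s.$$

Fix $\tau\in(0,\frac12]$. In [7, 8], the kernel function $(t-1/t)^2$ leads to the following right-hand side of the centering equation:

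$$g=\frac{\tau^2\mu^2e}{w}-w=(\tau\mu e-w)\Big(e+\frac{\tau\mu e}{w}\Big). \tag{1}$$

Our iterates will stay in the set

$$\mathcal N_1(\tau,\beta)=\{(x,y,s): x,s>0,\ \|(\tau\mu e-w)^+\|_1\le\beta\tau\mu\}.$$

It is contained in the Ai–Zhang neighborhood, which uses the Euclidean norm.

The starting point is required to satisfy only

$$x^0,s^0>0,\qquad x^0s^0\ge\tau\mu_0e. \tag{2}$$

We call a number $R\ge1$ *admissible* if some optimal solution $(x^*,y^*,s^*)$ satisfies

$$x^*\le Rx^0,\qquad s^*\le Rs^0. \tag{3}$$

For example, $x^0=s^0=\rho e$ satisfies (2) for every $\rho>0$. Then $R=\max\{1,\rho_*/\rho\}$ is admissible, where $\rho_*=\|x^*\|_\infty+\|s^*\|_\infty$. The choice in [8] is $\rho=\rho_*$.

## 3. An infeasible-interior-point algorithm with a weighted corrector

The directions $\Delta z_-$, $\Delta z_+$ and $\Delta z^c$ are those of [8]:

$$\begin{aligned}
A\Delta x_-&=r_p, & A^T\Delta y_-+\Delta s_-&=r_d, & s\Delta x_-+x\Delta s_-&=g^-,\\
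A\Delta x_+&=0, & A^T\Delta y_++\Delta s_+&=0, & s\Delta x_++x\Delta s_+&=g^+,\\
A\Delta x^c&=0, & A^T\Delta y^c+\Delta s^c&=0, & s\Delta x^c+x\Delta s^c&=-\Delta x_-\Delta s_-.
\end{aligned} \tag{4}$$

Given a weight $\gamma\ge0$ and a step parameter $\delta>0$, put

$$t=\Big(\Big\|\frac{\Delta x_-}{x}\Big\|_w^2+\Big\|\frac{\Delta s_-}{s}\Big\|_w^2\Big)^{1/2},\qquad \alpha=\frac{\delta\sqrt\mu}{t}, \tag{5}$$

$$\bar z=z+\alpha\Delta z_-+\tfrac12\Delta z_++\gamma\alpha^2\Delta z^c. \tag{6}$$

A bar always refers to the new iterate.

> **Algorithm 1**
>
> **Input:** $\varepsilon\in(0,\frac12]$, parameters $\tau,\gamma,\delta$, and a point $z^0$ satisfying (2). Set $\nu_0=1$ and $k=0$.
>
> *Step 1:* If $\mu_k\le\varepsilon\mu_0$ and $\nu_k\le\varepsilon$, stop.
>
> *Step 2:* Solve the systems (4) at $z^k$ and compute $\alpha_k$ from (5).
>
> *Step 3:* Define $z^{k+1}$ by (6) and put $\nu_{k+1}=(1-\alpha_k)\nu_k$.
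>
> *Step 4:* Increase $k$ by one and return to Step 1.

The residuals of $z^k$ are $\nu_kr_p^0$ and $\nu_kr_d^0$. The algorithm does not use $R$.

Throughout the analysis, $0<\delta\le\delta_0$, where $\delta_0\le1$ is sufficiently small and depends only on $\tau$ and $\gamma$. Unless stated otherwise, the constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ also depend only on $\tau$ and $\gamma$. In particular, they are independent of $\delta$. We set

$$\Gamma=(\gamma+2)\delta^2,\qquad \beta=4\Gamma/\tau\le\tfrac15.$$

## 4. Analysis of the algorithm

We work with the relative changes

$$p=\frac{\alpha\Delta x_-}{x},\quad q=\frac{\alpha\Delta s_-}{s},\quad
p'=\frac{\frac12\Delta x_++\gamma\alpha^2\Delta x^c}{x},\quad
q'=\frac{\frac12\Delta s_++\gamma\alpha^2\Delta s^c}{s},$$

and put $P=p+p'$ and $Q=q+q'$. Thus $\bar x=x(e+P)$ and $\bar s=s(e+Q)$. By (4) and (5),

$$w(p+q)=\alpha g^-,\qquad \|p\|_w^2+\|q\|_w^2=\delta^2\mu, \tag{7}$$

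$$w(p'+q')=\tfrac12g^+-\gamma wpq,\qquad e^T(wp'q')=0. \tag{8}$$

Consequently,

$$\bar w=w+\alpha g^-+\tfrac12g^++E,\qquad E=wPQ-\gamma wpq. \tag{9}$$

The first three lemmas hold for every $\gamma\ge0$.

**Lemma 1.** *Let $z\in\mathcal N_1(\tau,\beta)$. Then*

(i) $w\ge\frac45\tau\mu e$ *and* $e^Tg^+\le9\Gamma\mu$;

(ii) $-w\le g^-\le0$ *and* $\frac12n\mu\le-e^Tg^-\le(1-\frac12\tau^2)n\mu$;

(iii) $w+\alpha g^-+\frac12g^+\ge\tau\mu e$ *whenever* $0\le\alpha\le\frac12$.

*Proof.* We have $w\ge(1-\beta)\tau\mu e\ge\frac45\tau\mu e$. Hence the entries of the last factor in (1) lie in $[1,\frac94]$. This gives $e^Tg^+\le\frac94\beta\tau\mu=9\Gamma\mu$ and $-e^Tg^-\ge(1-\tau)n\mu\geq\frac12n\mu$. Moreover,

$$w_i+g_i^-=\min\Big\{w_i,\frac{\tau^2\mu^2}{w_i}\Big\}\ge\frac{16}{25}\cdot\frac{\tau^2\mu^2}{w_i}.$$

Since $\sum_i1/w_i\ge n/\mu$, the rest of (ii) follows. The left-hand side of (iii) is at least $w+\frac12g=\frac12(w+\tau^2\mu^2e/w)$, which is at least $\tau\mu e$ by the arithmetic-geometric mean inequality. □

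**Lemma 2.** *Let $z\in\mathcal N_1(\tau,\beta)$. Then $t>0$, and*

(i) $\alpha\le3\delta/\sqrt n$ *and* $-\alpha e\le p+q\le0$;

(ii) $\|p'\|_w^2+\|q'\|_w^2=\mathcal O(\delta^4\mu)$;

(iii) $\|p\|_\infty,\|q\|_\infty=\mathcal O(\delta)$ *and* $\|p'\|_\infty,\|q'\|_\infty=\mathcal O(\delta^2)$;

(iv) $e^T(wpq)\le\frac12(\alpha^2n-\delta^2)\mu$ *and* $e^T(wPQ)=e^T(wpq)+\mathcal O(\delta^3\mu)$.

*Proof.* Lemma 1(ii), the Cauchy–Schwarz inequality and (4) give

$$\tfrac12n\mu\le-e^Tg^-\le\sqrt{n\mu}\,\|g^-/w\|_w\le\sqrt{2n\mu}\;t.$$

Thus $t\ge\sqrt{n\mu/8}$. Together with (7) and Lemma 1(ii), this proves (i).

By (7), $\|wpq\|_1\le\frac12\delta^2\mu$. Hence (8) and Lemma 1(i) give $\|w(p'+q')\|_1\le5\Gamma\mu$, and

$$\|p'\|_w^2+\|q'\|_w^2=\|p'+q'\|_w^2\le\frac{(5\Gamma\mu)^2}{\min_iw_i}=\mathcal O(\delta^4\mu).$$

This is (ii). Part (iii) follows from (7), (ii) and $w\ge\frac45\tau\mu e$.

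Finally, $2e^T(wpq)=\|p+q\|_w^2-\delta^2\mu\le\alpha^2n\mu-\delta^2\mu$. By (8), the difference $e^T(wPQ)-e^T(wpq)$ equals $e^T(w(pq'+qp'))$. It is $\mathcal O(\delta^3\mu)$ by (7), (ii) and the Cauchy–Schwarz inequality. □

**Lemma 3.** *If $z\in\mathcal N_1(\tau,\beta)$, then $\bar z\in\mathcal N_1(\tau,\beta)$ and*

$$\bar\mu\le\Big(1-\frac\alpha2+\frac{5\Gamma}{n}\Big)\mu. \tag{10}$$

*Proof.* By Lemma 2(iii), $\bar x,\bar s>0$ and $\bar\mu\ge\frac34\mu$. By (7) and Lemma 2(ii),

$$\|E\|_1\le\tfrac12\big(\delta+\mathcal O(\delta^2)\big)^2\mu+\tfrac\gamma2\delta^2\mu\le\tfrac12\Gamma\mu.$$

Summing (9) and using Lemma 1 gives (10). Lemma 1(iii) yields $\bar w\ge\tau\mu e+E$, so

$$\|(\tau\bar\mu e-\bar w)^+\|_1\le\tau n(\bar\mu-\mu)^++\|E\|_1\le3\Gamma\mu\le4\Gamma\bar\mu=\beta\tau\bar\mu.\qquad\square$$

By (2) and Lemma 3, the algorithm is well defined and all its iterates lie in $\mathcal N_1(\tau,\beta)$. The effect of the surplus is measured by

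$$\lambda_k=\frac{\mu_k}{\nu_k\mu_0},\qquad \lambda_0=1.$$

The next lemma shows that this ratio grows by a fixed factor in each iteration, however short the step is.

**Lemma 4.** *If $\gamma>1$, then*

$$1+\frac{(\gamma-1)\delta^2}{4n}\le\frac{\lambda_{k+1}}{\lambda_k}\le1+\mathcal O\Big(\alpha_k+\frac{\delta^2}{n}\Big).$$

*Proof.* By Lemma 2(iv),

$$e^TE=-(\gamma-1)e^T(wpq)+\mathcal O(\delta^3\mu)\ge\frac{\gamma-1}{4}\delta^2\mu-\frac{\gamma-1}{2}\alpha^2n\mu.$$

Since $\delta$ is small, $(\gamma-1)\alpha\le\tau^2$. Summing (9) and using Lemma 1(ii), we obtain

$$\frac{\bar\mu}{\mu}\ge1-\alpha+\frac{\tau^2\alpha}{2}-\frac{(\gamma-1)\alpha^2}{2}+\frac{(\gamma-1)\delta^2}{4n}\ge1-\alpha+\frac{(\gamma-1)\delta^2}{4n}.$$

Division by $1-\alpha$ gives the lower bound. The upper bound follows in the same way from (10). □

Fix an admissible $R$ and an optimal solution satisfying (3). Define

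$$\xi=x^0-x^*,\quad \sigma=s^0-s^*,\quad h_k=\frac{\nu_k(\xi^Ts^k+\sigma^Tx^k)}{n\mu_k},\quad M_k=\min\Big\{R,\frac1{1-\nu_k}\Big\},$$

where $M_0=R$. The sequence $M_k$ is nonincreasing, and $M_k\ge1$.

**Lemma 5.** *For every $k$, we have $|h_k|\le M_k(1+R/\lambda_k)$.*

*Proof.* We omit the index $k$. Put $\hat x=\nu x^0+(1-\nu)x^*$ and $\hat s=\nu s^0+(1-\nu)s^*$. Then $x-\hat x\in\ker A$ and $s-\hat s\in\operatorname{range}A^T$. These vectors are orthogonal, so

$$\hat x^Ts+\hat s^Tx=n\mu+\hat x^T\hat s.$$

For each $i$, one of $x_i^*$ and $s_i^*$ vanishes. Hence (3) gives $\hat x_i\hat s_i\le\nu Rx_i^0s_i^0$, and so $\hat x^T\hat s\le n\mu R/\lambda$.

Next, $\nu x^0\le\hat x$, $\nu x^*\le R\hat x$ and $(1-\nu)x^*\le\hat x$. Therefore $\nu|\xi|\le\nu\max\{x^0,x^*\}\le M\hat x$. Likewise $\nu|\sigma|\le M\hat s$. Thus $n\mu|h|\le M(\hat x^Ts+\hat s^Tx)$, and the claim follows. □

The following lemma shows that a short step must increase $h_k$.

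**Lemma 6.** *If $\gamma>1$, then*

$$\frac{\delta^2}{4n\alpha_k}\le h_{k+1}-h_k+\mathcal O\Big((1+|h_{k+1}|)\Big(\alpha_k+\frac{\delta^2}{n}\Big)\Big).$$

*Proof.* Let $\Delta x=\bar x-x$ and $\Delta s=\bar s-s$. By (4), $\Delta x+\alpha\nu\xi\in\ker A$ and $\Delta s+\alpha\nu\sigma\in\operatorname{range}A^T$. Their orthogonality reads

$$\alpha\nu(\xi^T\Delta s+\sigma^T\Delta x)=-\Delta x^T\Delta s-\alpha^2\nu^2\xi^T\sigma. \tag{11}$$

Lemma 2(iv) gives

$$\Delta x^T\Delta s=e^T(wPQ)\le\tfrac12\alpha^2n\mu-\tfrac14\delta^2\mu.$$

Complementarity gives $\xi^T\sigma\le n\mu_0$. Since $\lambda\ge1$, it follows that $\nu^2\xi^T\sigma\le n\mu$. Dividing (11) by $\alpha n\mu$, we get

$$\frac{\bar\lambda}{\lambda}\bar h-h\ge\frac{\delta^2}{4n\alpha}-\frac32\alpha.$$

It remains to apply Lemma 4. □

We can now prove the upper bound.

**Theorem 1.** *Let $\tau\in(0,\frac12]$, $\gamma>1$ and $0<\delta\le\delta_0(\tau,\gamma)$. Suppose that the starting point satisfies (2) and that $R$ is admissible. Then, for $\varepsilon\in(0,\frac12]$, Algorithm 1 stops after*

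$$\mathcal O\big(\delta^{-2}n\log R+\delta^{-1}\sqrt n\log\varepsilon^{-1}\big)$$

*iterations. Its output satisfies $\mu\le\varepsilon\mu_0$, $\|r_p\|\le\varepsilon\|r_p^0\|$ and $\|r_d\|\le\varepsilon\|r_d^0\|$.*

*Proof.* Consider the sequence generated without the stopping test. We first find an index $K=\mathcal O(\delta^{-2}n\log R)$ such that

$$\lambda_k\ge R/2\quad\text{and}\quad M_k\le2\qquad\text{for all }k\ge K. \tag{12}$$

If $R\le2$, take $K=0$. Suppose that $R>2$. By Lemma 4, the first inequality in (12) holds permanently after $\mathcal O(\delta^{-2}n\log R)$ iterations. From then on, Lemma 5 gives $|h_k|,|h_{k+1}|\le3M_k$. Lemma 6 therefore yields $\alpha_k\ge\kappa/M_k$ for some $\kappa=\Omega(\delta^2/n)$ with $\kappa\le1$.

Put $\phi_k=R^{-1}+1-\nu_k$. For these iterations, as long as $\nu_k>\frac12$, we have $R^{-1}\le\phi_k\le1$ and

$$\phi_{k+1}-\phi_k=\alpha_k\nu_k\ge\frac\kappa2\max\{R^{-1},1-\nu_k\}\ge\frac\kappa4\phi_k.$$

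Thus $\nu_k\le\frac12$ after $\mathcal O(\delta^{-2}n\log R)$ further iterations. This proves (12). By (10),

$$\log(\mu_K/\mu_0)\le5\Gamma K/n=\mathcal O(\log R). \tag{13}$$

For $k\ge K$, Lemma 5 gives $|h_k|\le6$. Since $\alpha_k\le3\delta$, the term $\mathcal O(\delta^2/n)$ in Lemma 6 is at most half of the left-hand side. Hence

$$\frac{\delta^2}{8n\alpha_k}\le h_{k+1}-h_k+\mathcal O(\alpha_k).$$

Sum this inequality over $K\le k<K+N$, and let $T$ be the sum of the corresponding step sizes. We obtain $\sum_k\alpha_k^{-1}=\mathcal O(\delta^{-2}n(1+T))$. Since $N^2\le T\sum_k\alpha_k^{-1}$, it follows that

$$N=\mathcal O\big(\delta^{-1}\sqrt n\,(1+T)\big). \tag{14}$$

Now (10) and (14) give

$$\log\frac{\mu_{K+N}}{\mu_K}\le-\frac T2+\frac{5\Gamma N}{n}\le-\frac T2+\mathcal O(\delta)(1+T)\le1-\frac T4.$$

If $\mu_{K+N}>\varepsilon\mu_0$, then (13) forces $T=\mathcal O(\log R+\log\varepsilon^{-1})$. In that case (14) gives $N=\mathcal O(\delta^{-1}\sqrt n\log(R/\varepsilon))$. So $\mu_k\le\varepsilon\mu_0$ is reached within the stated number of iterations. At that iterate $\nu_k\le\mu_k/\mu_0\le\varepsilon$, because $\lambda_k\ge1$. □

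## 5. Lower bounds

We now allow every $\gamma\ge0$ and study the largest product $W=\max_iw_i$. The first lemma holds for every problem.

**Lemma 7.** *Let $z\in\mathcal N_1(\tau,\beta)$. If $w_i<\tau\mu$, then $\bar w_i\le W$. If $w_i\ge\tau\mu$, then*

$$\bar w_i/w_i\le1+\gamma q_i^2(1+Q_i)-Q_i^2. \tag{15}$$

*In particular, $\bar W\le(1+\mathcal O(\delta^3))W$ when $\gamma=1$.*

*Proof.* In the first case, $w_i\le W/2$ and $\bar w_i=(1+\mathcal O(\delta))w_i$. In the second case $g_i^+=0$, so (8) and Lemma 2 give

$$P_i+Q_i=p_i+q_i-\gamma p_iq_i=\gamma q_i^2+(p_i+q_i)(1-\gamma q_i)\le\gamma q_i^2.$$

The identity $(1+P_i)(1+Q_i)=1+(P_i+Q_i)(1+Q_i)-Q_i^2$ proves (15). For $\gamma=1$, the right-hand side of (15) equals $1+q_i^2Q_i-2q_iq_i'-(q_i')^2=1+\mathcal O(\delta^3)$. □

Next we construct the examples. Let

$$m\ge4,\qquad n=2m,\qquad \zeta=2^{-m},\qquad \eta=\zeta^2,\qquad R\ge4^{n^2}.$$

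The variables form $m$ levels, with two indices $j1$ and $j2$ at level $j$. We write $X_j=x_{j1}+x_{j2}$ and $S_j=s_{j1}+s_{j2}$. Define the matrix $A$, of rank $m$, by

$$(Ax)_1=x_{11}-x_{12},\qquad (Ax)_j=x_{j1}-x_{j2}-2X_{j-1}\quad(2\le j\le m).$$

The starting point and the remaining data are

$$x^0_{j1}=1,\quad s^0_{j1}=\frac1R,\quad x^0_{j2}=\frac{\eta^{-j}}{R},\quad s^0_{j2}=\eta^j,\quad y^0=0,\quad c=s^0,\quad b=Ax^0-e_1.$$

We call this problem $\mathrm{LO}(m,R)$. It satisfies $x^0s^0=R^{-1}e$, $r_p^0=-e_1$ and $r_d^0=0$. Hence all iterates are dual feasible and satisfy $Ax=b+\nu e_1$. Since $R^{-1/2}\le\eta^{2m}\le\eta^m\zeta^6$, we also have

$$|b_1|\le2\zeta^6,\qquad |b_j+1|\le2\zeta^6\quad(j\ge2). \tag{16}$$

Inspection of the columns of $A$ shows that every $u\in\operatorname{range}A^T$ satisfies

$$u_{j1}+u_{j2}=2(u_{j+1,2}-u_{j+1,1})\quad(j<m),\qquad u_{m1}+u_{m2}=0. \tag{17}$$

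**Lemma 8.** *Every dual feasible point of $\mathrm{LO}(m,R)$ satisfies $\frac12\eta^j\le S_j\le2\eta^j$ for all $j$. The problem is solvable, and $R$ is admissible.*

*Proof.* We have $\eta^j\le S_j^0\le\frac32\eta^j$. Apply (17) to $s-s^0$. This gives $S_m=S_m^0$ and, by downward induction,

$$|S_j-S_j^0|\le2(S_{j+1}+S_{j+1}^0)\le8\eta^{j+1}\le\tfrac12\eta^j.$$

The first claim follows.

Solve $Ax=b$ level by level, with one variable of each level equal to zero and the other nonnegative. Since $|b_j|\le2$, this gives a feasible point with $X_j\le2^{j+1}-2$. Its cost is at most $\sum_j\eta^j2^{j+1}\le1$. As $c=s^0>0$, an optimal solution exists and $s_i^0x_i^*\le1$ for all $i$. This means that $x^*\le Rx^0$. The first claim gives $s^*\le e\le Rs^0$. □

While the products are small, the primal variables follow the iterates of the tent map $X\mapsto|2X-1|$. The next lemma records the consequences.

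**Lemma 9.** *Let $z$ be a dual feasible point of $\mathrm{LO}(m,R)$ with $x,s>0$, $Ax=b+\nu e_1$, $0\le\nu\le1$ and $W\le R^{-1/2}$. Then*

(i) *$W\le2\zeta^6S_j$ and $X_j\le2$ for all $j$, and at most one level has $X_j\le\zeta/4$;*

(ii) *if $Au=\theta e_1$ and $|u|\le x$, then*

$$\|u\|_\infty\le\zeta^{-1}|\theta|+8\zeta^5,\qquad |\theta|\le2^{1-j}X_j+16\zeta^6\quad\text{for all }j.$$

*In particular, $|\theta|\le8\zeta$.*

*Proof.* Lemma 8 gives $W\le\eta^m\zeta^6\le2\zeta^6S_j$. One slack at level $j$ is at least $S_j/2$, so

$$\min\{x_{j1},x_{j2}\}\le4\zeta^6. \tag{18}$$

Since $X_j=|x_{j1}-x_{j2}|+2\min\{x_{j1},x_{j2}\}$, it follows from (16) that

$$|X_1-\nu|\le10\zeta^6,\qquad \big|X_j-|2X_{j-1}-1|\big|\le10\zeta^6\quad(j\geq2).$$

By induction, $X_j\le1+10(2^j-1)\zeta^6\le2$.

Suppose that $X_j\le\zeta/4$. The same estimates give $1-X_{j+1}\le2X_j+10\zeta^6$ and $1-X_{l+1}\le2(1-X_l)+10\zeta^6$. Hence

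$$1-X_l\le2^{l-j}(X_j+10\zeta^6)\le\tfrac12\qquad\text{for all }l>j.$$

This proves (i).

For (ii), let $f_j=|u_{j1}-u_{j2}|$. Then $f_1=|\theta|$ and $f_{j+1}=2|u_{j1}+u_{j2}|$. By (18),

$$|f_{j+1}-2f_j|=4\min\{|u_{j1}|,|u_{j2}|\}\le16\zeta^6.$$

Therefore $\big|f_j-2^{j-1}|\theta|\big|\le16(2^{j-1}-1)\zeta^6$. The two bounds follow because $\max\{|u_{j1}|,|u_{j2}|\}\le f_j+4\zeta^6$ and $f_j\le X_j$. For the last claim, take $j=m$. □

For $\gamma<1$, inequality (15) favors a decrease of $w_i$. However, $q_i'$ might cancel $q_i$, and the resulting gains might accumulate over exponentially many iterations. The next lemma excludes this for our examples.

**Lemma 10.** *Let $0\le\gamma<1$, and let $m$ be sufficiently large in terms of $\tau,\gamma,\delta$. If an iterate for $\mathrm{LO}(m,R)$ satisfies $W\le R^{-1/2}$ and $\nu\ge\frac12$, then $\bar W\le(1+\mathcal O(\zeta))W$.*

*Proof.* It suffices to show that

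$$|q_i'|=\mathcal O(\delta|q_i|+\zeta)\qquad\text{whenever }w_i\ge\tau\mu. \tag{19}$$

Indeed, (19) and $Q_i^2\ge q_i^2-2|q_iq_i'|$ bound the right-hand side of (15) by

$$1-\big(1-\gamma-\mathcal O(\delta)\big)q_i^2+\mathcal O(\zeta)\le1+\mathcal O(\zeta),$$

and Lemma 7 then gives the claim.

For an index $a$, let $\tilde a$ be the other index of its level $l$. By Lemma 2(iii), all entries of $p,q,p',q'$ have absolute value at most one. The vectors $sq$ and $sq'$ belong to $\operatorname{range}A^T$. Thus (17) and Lemma 8 give

$$|s_aq_a+s_{\tilde a}q_{\tilde a}|\le8\zeta^2S_l,\qquad |s_aq_a'+s_{\tilde a}q_{\tilde a}'|\le8\zeta^2S_l. \tag{20}$$

In particular, for every index $a$,

$$s_{\tilde a}\le\zeta S_l\quad\Longrightarrow\quad |q_a|,|q_a'|=\mathcal O(\zeta). \tag{21}$$

Now fix an index $i$ at level $j$ with $w_i\ge\tau\mu$.

*Case 1: $s_{\tilde i}\le\zeta S_j$.* Then (19) follows from (21).

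*Case 2: $x_i\ge\zeta^3$.* Since $A(xp')=0$, Lemma 9(ii) gives $|p_i'|\le8\zeta^2$. By (8), $q_i'=-p_i'-\gamma p_iq_i$, and (19) follows.

*Case 3: $s_{\tilde i}>\zeta S_j$ and $x_i<\zeta^3$.* We show that level $j$ determines the step size. Lemma 9(i) gives $x_{\tilde i}\le2\zeta^5$, so $X_j\le2\zeta^3\le\zeta/4$. Since $A(xp)=-\alpha\nu e_1$, Lemma 9(ii) yields

$$\alpha\nu\le3\zeta^3,\qquad \alpha\le6\zeta^3,\qquad \|xp\|_\infty\le4\zeta^2.$$

By Lemma 9(i), each level $l\ne j$ has an index $a$ with $x_a\ge\zeta/8$. For this index, $|q_a|\le|p_a|+\alpha=\mathcal O(\zeta)$. Also $s_a\le W/x_a\le16\zeta^5S_l\le\zeta S_l$, so (21) gives $|q_{\tilde a}|=\mathcal O(\zeta)$. Thus all entries of $q$ outside level $j$ are $\mathcal O(\zeta)$.

Lemma 2(i) gives $p^2\le2q^2+2\alpha^2e$. Hence (7) implies

$$\delta^2\mu\le3\big(w_iq_i^2+w_{\tilde i}q_{\tilde i}^2\big)+\mathcal O(n\zeta^2\mu).$$

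For large $m$, some $a\in\{i,\tilde i\}$ therefore satisfies $w_aq_a^2\ge\delta^2\mu/9$. By Lemma 2(ii), this index satisfies $|q_a'|=\mathcal O(\delta|q_a|)$. If $a=i$, then (19) is proved.

Suppose that $a=\tilde i$. Since $w_a\le n\mu$, we have $|q_a|\ge\delta/(3\sqrt n)$. For large $m$ this is incompatible with the conclusion of (21), so $s_i>\zeta S_j$. Using both inequalities in (20), we obtain

$$s_i|q_i'|\le s_a|q_a'|+8\zeta^2S_j\le\mathcal O(\delta)\big(s_i|q_i|+8\zeta^2S_j\big)+8\zeta^2S_j.$$

Division by $s_i$ proves (19). □

**Theorem 2.** *Let $\tau\in(0,\frac12]$, $\gamma\ge0$, $0<\delta\le\delta_0(\tau,\gamma)$ and $\varepsilon\in(0,\frac12]$. In each case below there is a solvable problem with $n$ variables such that $R$ is admissible for $(x^0,y^0,s^0)=(e,0,e)$, and Algorithm 1 needs at least the stated number of iterations from this point.*

(i) *If $\gamma<1$, $n$ is even and sufficiently large in terms of $\tau,\gamma,\delta$, and $R\ge4^{n^2}$, the number is $2^{n/2-4}$.*

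(ii) *If $\gamma=1$, then for infinitely many $n$ and some $R$ with $\log R=\Theta(\log^2n)$, the number is $\Omega((n/\log n)^{3/2}\log R)$.*

(iii) *If $\gamma>1$, $n\ge8$ is even, and $R\ge4^{n^2}$, the number is $\min\{2^{n/2-4},\Omega(\delta^{-2}n\log R)\}$.*

*Proof.* The change of variables $(x,y,s)\mapsto(x/x^0,Ry,Rx^0s)$ maps the starting point of $\mathrm{LO}(m,R)$ to $(e,0,e)$. It multiplies $w$ and $g$ by $R$ and preserves the step sizes, the relative changes and (3). We may therefore work with $\mathrm{LO}(m,R)$ as defined above.

While $W_k\le R^{-1/2}$, Lemma 9(ii) with $u=xp$ shows that

$$\nu_k-\nu_{k+1}=\alpha_k\nu_k\le2^{3-m}.$$

Let $K$ be the first index with $\nu_K\le\frac12$, and put $K=\infty$ if there is none. The algorithm cannot stop before iteration $K$. If $K<2^{m-4}$, there must be a first index $k_*<K$ with

$$W_{k_*}>R^{-1/2}=\sqrt R\,W_0. \tag{22}$$

(i) Suppose that $K<2^{m-4}$. Lemma 10 applies to all iterates before $k_*$. Since $k_*\le\zeta^{-1}$, it gives $W_{k_*}=\mathcal O(W_0)$. This contradicts (22) for large $m$.

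(iii) By (10), $W_k\le n\mu_k\le n\exp(5\Gamma k/n)W_0$. Thus (22) requires

$$k_*\ge\frac{n}{5\Gamma}\log\frac{\sqrt R}{n}=\Omega(\delta^{-2}n\log R).$$

(ii) By Lemma 7 and (22), the run on $\mathrm{LO}(m,R)$ satisfies

$$K\ge\min\{2^{m-4},\Omega(\delta^{-3}\log R)\}, \tag{23}$$

uniformly in $\delta\le\delta_0$.

Take the direct sum of $L$ copies of this problem, with the starting point repeated. When the blocks of an iterate are identical, $\mu$ and the directions (4) in each block are those of a single copy, while $t$ is multiplied by $\sqrt L$. By induction, every block follows the run on $\mathrm{LO}(m,R)$ with step parameter $\delta/\sqrt L$. So (23) gives at least $\min\{2^{m-4},\Omega(L^{3/2}\log R)\}$ iterations.

Choose $m$ even, $L=2^{m/2}$ and $R=4^{4m^2}$. Then $L^{3/2}\log R=o(2^m)$. The direct sum has $n=2mL$ variables, so $L=\Theta(n/\log n)$ and $\log R=\Theta(\log^2n)$. This proves (ii). □

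For $R=4^{n^2}$, each entry of $\mathrm{LO}(n/2,R)$ and of its starting point has $\mathcal O(n^2)$ bits, and only $\mathcal O(n)$ entries are nonzero. For fixed $\delta$ and $\varepsilon$, this one family thus takes exponentially many iterations when $\gamma<1$ and $\Theta(n^3)$ iterations when $\gamma>1$. Theorems 1 and 2 also give the exact threshold.

**Corollary 1.** *Fix $\tau\in(0,\frac12]$, $\gamma\ge0$ and $0<\delta\le\delta_0(\tau,\gamma)$. Algorithm 1 has the iteration bound $\mathcal O(n\log R+\sqrt n\log\varepsilon^{-1})$ for all solvable problems and all starting points satisfying (2), with a constant depending only on $\tau,\gamma,\delta$, if and only if $\gamma>1$.*

## 6. Conclusions

Under the step size rule (5), every corrector weight $\gamma>1$, including the weight $4$ of [8], removes the need for a dominating starting point. Underestimating the solution by a factor $R$ then costs $\mathcal O(n\log R)$ additional iterations, and this order is attained. Every weight below one has exponential worst-case behavior.

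The gap must be allowed to increase for this to work. If $\mu$ never increases on $\mathrm{LO}(m,R)$, then $W\le n/R\le R^{-1/2}$ throughout. By Lemma 9, a step with $|\Delta x|\le x$ then reduces $\nu$ by at most $2^{3-m}$.

Two questions remain open. For the classical weight $\gamma=1$, we have shown that the bound of Theorem 1 fails, but we have not decided whether some larger polynomial bound holds. We also do not know where the threshold lies when (5) is replaced by the longest step that stays in the neighborhood.

## References

[1] W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim. **16** (2005), 400–417.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom. **2** (2018), 140–178.

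[3] C. Cartis, *Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming*, Appl. Numer. Math. **59** (2009), 1110–1119.

[4] M. Colombo and J. Gondzio, *Further development of multiple centrality correctors for interior point methods*, Comput. Optim. Appl. **41** (2008), 277–305.

[5] G. Gu and C. Roos, *Counterexample to a conjecture on an infeasible interior-point method*, SIAM J. Optim. **20** (2010), 1862–1867.

[6] M. Karimi and L. Tunçel, *Primal-dual interior-point methods for domain-driven formulations*, Math. Oper. Res. **45** (2020), 591–621.

[7] B. Kheirfam and M. Haghighi, *A wide neighborhood interior-point algorithm for linear optimization based on a specific kernel function*, Period. Math. Hung. **79** (2019), 94–105.

[8] B. Kheirfam and A. Nasrollahi, *A second-order corrector wide neighborhood infeasible interior-point method for linear optimization based on a specific kernel function*, Commun. Comb. Optim. **7** (2022), 29–44.

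[9] M. Kojima, N. Megiddo, and S. Mizuno, *A primal-dual infeasible-interior-point algorithm for linear programming*, Math. Program. **61** (1993), 263–280.

[10] J. Lee and S. Yun, *Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations*, arXiv:2612.43763.

[11] H. Liu, X. Yang, and C. Liu, *A new wide neighborhood primal-dual infeasible-interior-point method for symmetric cone programming*, J. Optim. Theory Appl. **158** (2013), 796–815.

[12] A. Mądry, *Navigating central path with electrical flows: from flows to matchings, and back*, Proceedings of the 54th IEEE Symposium on Foundations of Computer Science, 2013, pp. 253–262.

[13] S. Mehrotra, *On the implementation of a primal-dual interior point method*, SIAM J. Optim. **2** (1992), 575–601.

[14] S. Mizuno, *Polynomiality of infeasible-interior-point algorithms for linear programming*, Math. Program. **67** (1994), 109–119.

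[15] K.G. Murty, *Computational complexity of parametric linear programming*, Math. Program. **19** (1980), 213–219.

[16] F.A. Potra, *A quadratically convergent predictor-corrector method for solving linear programs from infeasible starting points*, Math. Program. **67** (1994), 383–406.

[17] C. Roos, *A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization*, SIAM J. Optim. **16** (2006), 1110–1136.

[18] S.J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

[19] M. Yamashita and Y. Yang, *A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding*, arXiv:2609.34275.

[20] Y. Ye, M.J. Todd, and S. Mizuno, *An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm*, Math. Oper. Res. **19** (1994), 53–67.

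[21] Y. Zhang, *On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem*, SIAM J. Optim. **4** (1994), 208–227.

[22] Y. Zhang and D. Zhang, *On polynomiality of the Mehrotra-type predictor-corrector interior-point algorithms*, Math. Program. **68** (1995), 303–318.
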